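\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sE}{\mathbb E}
\newcommand{\sN}{\mathbb N}
\newcommand{\sP}{\mathbb P}
\newcommand{\sR}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{arg\,min}

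\title[A second-moment proof for $\epsilon$-policy gradient]
{A Second-Moment Proof of the Regret Bound for $\epsilon$-Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the $\cO(d\sqrt T\ln(dT))$ bound of Szpruch,
Treetanthiploet and Zhang on the expected regret of the $\epsilon$-policy
gradient algorithm for online pricing. The proof consists of two variance
computations, a one-step ascent inequality and a telescoping sum. It needs no
exponential supermartingale, matrix Freedman inequality or union bound. It also
covers finite-variance noise, convex action constraints and arbitrary
deterministic exploration rates. The last two extensions remove two
degeneracies in the hypotheses of the original statement.
\end{abstract}

\maketitle

\section{Problem formulation}

A seller who learns demand while setting prices loses revenue both by
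experimenting and by acting on an inaccurate model. The $\epsilon$-policy
gradient ($\epsilon$-PG) algorithm of Szpruch, Treetanthiploet and Zhang
\cite{STZ} experiments with a small probability, refits a parametric model after
every trial, and takes one gradient step on the fitted reward. Their main
theorem \cite[Theorem 2.4]{STZ} bounds its expected regret over $T$ trials by
$Cd\sqrt T\ln(dT)$, where $d$ is the number of parameters. Although this is a
statement about an expectation, its proof passes through exponential tail bounds
that hold at all times simultaneously. This suggests a question:

\medskip
\emph{Are means and variances enough to prove the regret bound?}
\medskip

We show that they are.

\subsection*{Motivating example}
Suppose that the demand at a price $a\in[0,1]$ is $\alpha-\beta a$ plus noise,
with $\alpha$ and $\beta>0$ unknown. The expected revenue is a concave parabola,
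so the cost of pricing with wrong parameters is at most of the order of their
squared error. After $n_t$ experiments in the first $t$ trials, one expects a
squared error of about $1/n_t$. The regret should then be about
$n_T+\sum_{t\le T}1/n_t$, which has order $\sqrt T$ when $n_t$ has order
$\sqrt t$. Our proof leads directly to a bound of this shape.

\subsection*{Problem formulation}
The model is that of \cite{STZ}. Features, actions and responses lie in
measurable spaces $\cX$, $\cA$ and $\cY$. In trial $t$, the agent sees a feature
$x_t$, drawn from a law $\mu$ independently of the past, and picks an action
$a_t$. Given everything so far, the response $y_t$ has law $\nu(\cdot|x_t,a_t)$,
and the agent earns $r(x_t,a_t,y_t)$. The agent knows $r$, but neither $\mu$ nor
$\nu$. With $\bar r(x,a)=\int r(x,a,y)\,\nu(\dd y|x,a)$, the regret is
\[
\Reg_T=\sum_{t=1}^T\Big(\sup_{a\in\cA}\bar r(x_t,a)-\bar r(x_t,a_t)\Big).
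\]

\subsection*{Our work}
Theorem \ref{thm:regret} contains \cite[Theorem 2.4]{STZ}, with the same rate in
$T$ and $d$ and a constant that depends on the same quantities. The
simplification comes from three observations.
\begin{enumerate}[(1)]
\item The estimator need not be accurate at all times at once. Rewards are
bounded and gradient ascent contracts the optimality gap, so each failure of the
estimator adds only a constant to the total regret. We can therefore afford a
failure probability of order $1/n_t$ at time $t$, where $n_t$ is the expected
number of exploration trials so far.
\item Chebyshev's inequality delivers this probability if the information matrix
is bounded below using the exploration trials alone. Their contribution has
variance $\cO(n_t)$, whereas the bound for all trials together is $\cO(t)$.
\item The self-normalized estimation error is then needed only in expectation,
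and its expectation is bounded by expanding a square.
\end{enumerate}
The tail bounds \cite[Theorems 2.1 and 2.3]{STZ}, which are the intermediate
steps of the original proof, are neither used nor reproved.

Read literally, the hypotheses of \cite[Theorem 2.4]{STZ} are degenerate: no
exploration rates satisfy them, and they force the expected reward to be
independent of the action (Remark \ref{rmk:degenerate}). Our proof uses neither
fact. It works under weaker hypotheses, which the motivating example satisfies.

\subsection*{Our approaches and most related works}
The only earlier proof of the theorem that we know is the one in \cite{STZ}. The
individual tools below are classical. Our contribution is to combine them so
that the concentration arguments become unnecessary.

\subsubsection*{The original proof}
The argument in \cite{STZ} has four stages. The noise is controlled by a
Gaussian mixture of exponential supermartingales, a technique also used in
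\cite{APS}. The information matrix is controlled by the matrix Freedman
inequality \cite{Tropp}, which rests on Lieb's concavity theorem. A union bound
makes both estimates uniform in time. Finally, a discrete Gronwall lemma carries
the errors through the gradient iteration. We replace the first two stages by
variance computations, drop the third, and telescope in place of the fourth. We
keep two deterministic ideas from \cite{STZ}: the use of strong convexity in
\eqref{eq:convex}, and the one-step inequality of Lemma \ref{lem:step}. Both are
proved here.

\subsubsection*{Estimation from adaptive data}
The recursion for the quadratic form $Q_t$ in Section \ref{sec:est} goes back to
Lai and Wei \cite{LW}, who used it for almost sure bounds on least squares
estimates. The inequality \eqref{eq:logdet} is standard in online learning
\cite{HAK}; see \cite{CQRZ} for the relation between expected self-normalized
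sums and online regression. Mean square rates for quasi-likelihood estimators,
aimed at pricing, are obtained in \cite{dBZ}. Balancing forced exploration
against a squared estimation error is familiar from linear bandits \cite{RT} and
from pricing \cite{BR,KZ}.

\subsubsection*{Gradient methods}
For constrained actions we use the proximal Polyak--\L ojasiewicz (PL) condition
of Karimi, Nutini and Schmidt \cite{KNS}. Online methods with inexact gradients
are studied under this condition in \cite{KMD}. Projecting the $\epsilon$-PG
update onto a convex set is suggested, without proof, in \cite{STZ}.

\subsection*{Notation}
Euclidean and Hilbert norms are written $\|\cdot\|$, and $\|\cdot\|_F$ is the
Frobenius norm. For symmetric matrices, $A\succeq B$ means that $A-B$ is
positive semidefinite, $\rho_{\min}(A)$ is the least eigenvalue of $A$, and
$\|v\|_A^2=v^\top Av$. The $\sigma$-algebra $\cF_t$ is generated by the first
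$t$ trials. As in \cite{STZ}, all functions that we integrate are taken to be
measurable.

\section{Main results}

Assumptions (H.\ref{h:model})--(H.\ref{h:explore}) below are those of
\cite{STZ}. Assumption (H.\ref{h:reward}) includes its counterpart there as a
special case.

\subsection{Estimation of response distribution}

\begin{Assumption}\label{h:model}
We have $\nu=\pi_{\theta^\star}$ for a known family of kernels
$(\pi_\theta)_{\theta\in\sR^d}$ and an unknown $\theta^\star\in\sR^d$. The
integral $\bar r_\theta(x,a)=\int r(x,a,y)\,\pi_\theta(\dd y|x,a)$ converges
absolutely for all $\theta,x,a$.
\end{Assumption}

Given a loss function $\ell$, the estimate after $T$ trials is
\begin{equation}\label{eq:erm}
\theta_T=\argmin_{\theta\in\sR^d}J_T(\theta),\qquad
J_T(\theta)=\frac12\|\theta\|^2+\sum_{t=1}^T\ell(\theta,x_t,a_t,y_t).
\end{equation}

\begin{Assumption}\label{h:loss}
The loss is twice differentiable in $\theta$. There are $d\times d$ matrices
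$H(x,a)\succeq0$ such that, for all $x,a,y$ and all $\theta,\lambda\in\sR^d$,
\begin{enumerate}[(1)]
\item $\nabla^2_\theta\ell(\theta,x,a,y)\succeq H(x,a)$;
\item $\int\exp\big(\lambda^\top\nabla_\theta\ell(\theta^\star,x,a,y)\big)\,
\pi_{\theta^\star}(\dd y|x,a)\le\exp\big(\lambda^\top H(x,a)\lambda\big)$.
\end{enumerate}
\end{Assumption}

By (1), $J_T$ is strongly convex, so $\theta_T$ is well defined. The left side
of (2) is a finite moment generating function, hence smooth in $\lambda$, and
the two sides agree at $\lambda=0$. Comparing gradients and Hessians at that
point shows that $g(y)=\nabla_\theta\ell(\theta^\star,x,a,y)$ satisfies
\begin{equation}\label{eq:moments}
\int g(y)\,\pi_{\theta^\star}(\dd y|x,a)=0,\qquad
\int g(y)g(y)^\top\pi_{\theta^\star}(\dd y|x,a)\preceq 2H(x,a).
\end{equation}
We use (2) only through \eqref{eq:moments}, so all our results hold with
\eqref{eq:moments} in its place.

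\begin{Theorem}\label{thm:est}
Assume (H.\ref{h:model}) and (H.\ref{h:loss}), and put
$V_T=I_d+\sum_{t=1}^TH(x_t,a_t)$. For any strategy of the agent and any
$T\in\sN$,
\[
\sE\|\theta_T-\theta^\star\|_{V_T}^2\le\|\theta^\star\|^2+2\,\sE\ln\det V_T .
\]
\end{Theorem}

We prove this in Section \ref{sec:est}. To turn it into a bound on the Euclidean
error we need $V_T$ to be large, which is the purpose of exploration.

\subsection{\texorpdfstring{$\epsilon$}{Epsilon}-policy gradient algorithm and its regret}

\begin{Assumption}\label{h:explore}
There are a known kernel $\pi_{\mathsf{Exp}}$ from $\cX$ to $\cA$ and constants
$C_H,\rho_H>0$ such that $H(x,a)\preceq C_HI_d$ for all $x,a$, and
\[
\bar H\coloneqq\int H(x,a)\,\pi_{\mathsf{Exp}}(\dd a|x)\,\mu(\dd x)
\succeq\rho_HI_d .
\]
\end{Assumption}

\begin{Assumption}\label{h:reward}
The set $\cA$ is a nonempty closed convex subset of a Hilbert space, each
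$\bar r_\theta(x,\cdot)$ is Fr\'echet differentiable, and
$C_r\coloneqq\sup_{x,a}|\bar r_{\theta^\star}(x,a)|$ is finite. There are
constants $L_a\ge\gamma_a>0$ and $L_\theta\ge0$ with the following properties.
For every $x$, the function $f=\bar r_{\theta^\star}(x,\cdot)$ has an
$L_a$-Lipschitz gradient, and for all $a\in\cA$ and $\theta\in\sR^d$,
\begin{gather}
\gamma_a\big(\sup f-f(a)\big)\le L_a\sup_{a'\in\cA}
\Big(\langle\nabla f(a),a'-a\rangle-\frac{L_a}2\|a'-a\|^2\Big),\label{eq:pl}\\
\|\nabla_a\bar r_\theta(x,a)-\nabla f(a)\|\le L_\theta\|\theta-\theta^\star\|.
\label{eq:stab}
\end{gather}
\end{Assumption}

If $\cA$ is the whole Hilbert space, the right side of \eqref{eq:pl} equals
$\frac12\|\nabla f(a)\|^2$, and (H.\ref{h:reward}) is the assumption made in
\cite{STZ}. In general, \eqref{eq:pl} is the proximal PL condition of
\cite{KNS}.

\begin{Example}\label{ex:linear}
Let $\cX$ be a single point, $\cA=[0,1]$ and $r(x,a,y)=ay$. For
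$\theta=(\alpha,\beta)$, let $\pi_\theta(\cdot|x,a)$ be the normal law with mean
$\alpha-\beta a$ and variance $1$, and let $\ell=\frac12(y-\alpha+\beta a)^2$.
If $\beta^\star>0$ and $\pi_{\mathsf{Exp}}$ is uniform, then
(H.\ref{h:model})--(H.\ref{h:reward}) hold; see Section \ref{sec:side}.
\end{Example}

Let $\Pi$ be the metric projection onto $\cA$. When $\cA$ is the whole space,
$\Pi$ is the identity and the following is the algorithm of \cite{STZ} with a
constant learning rate.

\begin{Algorithm}[$\epsilon$-PG]\label{alg}
Fix a policy $\phi_0:\cX\to\cA$, a learning rate $\eta>0$ and deterministic
rates $\epsilon_t\in[0,1]$. In trial $t=1,2,\dots$:
\begin{enumerate}[1.]
\item See $x_t$, and draw an independent uniform variable $\xi_t\in(0,1)$.
\item If $\xi_t<\epsilon_t$, draw $a_t$ from $\pi_{\mathsf{Exp}}(\cdot|x_t)$.
Otherwise take $a_t=\phi_{t-1}(x_t)$.
\item See $y_t$, compute $\theta_t$ from \eqref{eq:erm}, and define
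\[
\phi_t(x)=\Pi\big(\phi_{t-1}(x)+\eta\,\nabla_a\bar r_{\theta_t}(x,\phi_{t-1}(x))\big),
\qquad x\in\cX.
\]
\end{enumerate}
\end{Algorithm}

Write $n_T=\sum_{t=1}^T\epsilon_t$. The next estimate, proved in Section
\ref{sec:explore}, is all that we need from exploration.

\begin{Proposition}\label{prop:explore}
Assume (H.\ref{h:model})--(H.\ref{h:explore}). If $n_T>0$, then under Algorithm
\ref{alg},
\[
\sP\Big(\rho_{\min}(V_T)<\frac{\rho_Hn_T}2\Big)\le\frac{4dC_H}{\rho_Hn_T}.
\]
\end{Proposition}

We can now state the regret bound. Part (3) is \cite[Theorem 2.4]{STZ} when
$\cA$ is the whole space.

\begin{Theorem}\label{thm:regret}
Assume (H.\ref{h:model})--(H.\ref{h:reward}), and run Algorithm \ref{alg} with
$\eta\in(0,1/L_a]$.
\begin{enumerate}[(1)]
\item For all integers $0\le m<T$ with $n_{m+1}>0$,
\begin{equation}\label{eq:general}
\sE[\Reg_T]\le2C_r\Big(n_T+m+\frac1{\gamma_a\eta}\Big)
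+\frac{K_T}{\gamma_a\eta\rho_H}\sum_{t=m+1}^T\frac1{n_t},
\end{equation}
where $K_T=\eta L_\theta^2\big(\|\theta^\star\|^2+2d\ln(1+C_HT)\big)+8dC_rC_H$.
\item If $c_0\sqrt t\le n_t\le c_2\sqrt t\ln(dt)$ for all $t\ge2$, with
$c_0,c_2>0$, then
\begin{equation}\label{eq:main}
\sE[\Reg_T]\le Cd\sqrt T\ln(dT)\qquad\text{for all }T\ge2,
\end{equation}
where
\[
C=2C_rc_2+\frac1{\gamma_a\eta}\Big(5C_r+\frac{4K}{c_0\rho_H}\Big)
\]
and $K=\eta L_\theta^2\big(1+\|\theta^\star\|^2+2\ln(1+C_H)\big)+8C_rC_H$.
\item If $c_1\sqrt t\ln(dt)\le n_t\le c_2\sqrt t\ln(dt)$ for all $t\in\sN$, with
$c_2\ge c_1\ge30C_H/\rho_H$, then \eqref{eq:main} holds with a constant $C$
determined by $\eta$, $c_2$, $C_r$, $\|\theta^\star\|$, $L_\theta$, $C_H$ and
$\gamma_a$.
\end{enumerate}
\end{Theorem}

The proof is in Section \ref{sec:regret}.

\begin{Remark}\label{rmk:degenerate}
There are two reasons for proving more than the original statement.

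(a) Since $C_H\ge\rho_H$, the lower bound in part (3) requires
$\epsilon_1+\epsilon_2\ge30\sqrt2\ln2>2$, which is impossible. Both natural
repairs are covered. If the lower bound is capped at $t$, then part (2) applies
with $c_0=1$. As $1/\rho_H\le c_2/(30C_H)$, the constant again depends only on
the quantities listed in part (3). If instead the bounds on $n_t$ are imposed
only for $t>m\ge1$, then the proof of parts (2) and (3), run with this $m$,
gives \eqref{eq:main} with an added term $2C_rm$. Part (2) also allows the plain
choice $\epsilon_t=t^{-1/2}$, with $c_0=1$ and $c_2=3$, which needs no knowledge
of $C_H$ or $\rho_H$.

(b) On a whole Hilbert space, a bounded function with a Lipschitz gradient that
satisfies the PL condition is constant. We check this in Section \ref{sec:side};
see \cite{BCR} for the structure of smooth, globally PL functions. Allowing a
convex action set removes this degeneracy, as Example \ref{ex:linear} shows.
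\end{Remark}

\section{Proofs of main results}

Throughout, $H_t=H(x_t,a_t)$.

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:est}

Put
\[
g_t=\nabla_\theta\ell(\theta^\star,x_t,a_t,y_t),\qquad
S_t=\theta^\star+\sum_{s=1}^tg_s,\qquad Q_t=\|S_t\|^2_{V_t^{-1}}.
\]
We have $\nabla J_T(\theta_T)=0$, $\nabla J_T(\theta^\star)=S_T$ and
$\nabla^2J_T\succeq V_T$. Let $u=\theta^\star-\theta_T$. The mean value theorem
for $\tau\mapsto u^\top\nabla J_T(\theta_T+\tau u)$ and the Cauchy--Schwarz
inequality give
\begin{equation}\label{eq:convex}
\|u\|_{V_T}^2\le u^\top S_T\le\|u\|_{V_T}\sqrt{Q_T}.
\end{equation}
Thus $\|u\|_{V_T}^2\le Q_T$, and it suffices to bound $\sE Q_T$.

Let $\sE_t$ denote expectation given $\cF_{t-1}$, $x_t$ and $a_t$. These
determine $S_{t-1}$ and $V_t$. Expand $Q_t=\|S_{t-1}+g_t\|^2_{V_t^{-1}}$. By
\eqref{eq:moments} and $V_t^{-1}\preceq V_{t-1}^{-1}$,
\begin{equation}\label{eq:Q}
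\sE_tQ_t=\|S_{t-1}\|^2_{V_t^{-1}}+\tr\big(V_t^{-1}\sE_t[g_tg_t^\top]\big)
\le Q_{t-1}+2\tr(V_t^{-1}H_t).
\end{equation}
Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of
$V_t^{-1/2}V_{t-1}V_t^{-1/2}$. Since $H_t=V_t-V_{t-1}$,
\begin{equation}\label{eq:logdet}
\tr(V_t^{-1}H_t)=\sum_i(1-\lambda_i)\le-\sum_i\ln\lambda_i
=\ln\det V_t-\ln\det V_{t-1}.
\end{equation}
All terms in \eqref{eq:Q} are nonnegative, so we may take expectations and
iterate. As $Q_0=\|\theta^\star\|^2$ and $V_0=I_d$, this gives
$\sE Q_T\le\|\theta^\star\|^2+2\,\sE\ln\det V_T$. \qed

\subsection{Proof of Proposition \ref{prop:explore}}\label{sec:explore}

Let $\kappa=C_H/\rho_H$ and
$Z_t=\mathbf 1_{\{\xi_t<\epsilon_t\}}\bar H^{-1/2}H_t\bar H^{-1/2}$. By
(H.\ref{h:explore}), we have $0\preceq Z_t\preceq\kappa I_d$ and
$\sE[Z_t|\cF_{t-1}]=\epsilon_tI_d$. Hence $M=\sum_{t=1}^T(Z_t-\epsilon_tI_d)$ is
a sum of martingale differences. These are orthogonal, so
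\[
\sE\|M\|_F^2=\sum_{t=1}^T\sE\|Z_t-\epsilon_tI_d\|_F^2
\le\sum_{t=1}^T\sE\tr(Z_t^2)\le\kappa\sum_{t=1}^T\sE\tr Z_t=\kappa dn_T .
\]
By Chebyshev's inequality, $\sP(\|M\|_F>n_T/2)\le4\kappa d/n_T$. Outside this
event $M\succeq-\frac{n_T}2I_d$, and discarding the exploitation trials from
$V_T$ gives
\[
V_T\succeq\bar H^{1/2}(n_TI_d+M)\bar H^{1/2}\succeq\frac{n_T}2\bar H
\succeq\frac{\rho_Hn_T}2I_d,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:regret}}\label{sec:regret}

Define the optimality gap of the policy $\phi_t$ by
\[
D_t(x)=\sup_{a\in\cA}\bar r_{\theta^\star}(x,a)-\bar r_{\theta^\star}(x,\phi_t(x))
\in[0,2C_r].
\]
We need one deterministic fact about a gradient step, proved in Section
\ref{sec:step}.

\begin{Lemma}\label{lem:step}
Assume (H.\ref{h:reward}) and $\eta\in(0,1/L_a]$. For all $t\in\sN$ and
$x\in\cX$,
\[
D_t(x)\le(1-\gamma_a\eta)D_{t-1}(x)+\frac{\eta L_\theta^2}2\|\theta_t-\theta^\star\|^2 .
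\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Let $m<t\le T$ and $B_t=\{\rho_{\min}(V_t)<\rho_Hn_t/2\}$. Use Lemma
\ref{lem:step} outside $B_t$, and the bound $D_t\le2C_r$ on $B_t$. Since
$\gamma_a\eta\le1$, in both cases
\[
D_t(x)\le(1-\gamma_a\eta)D_{t-1}(x)
+\frac{\eta L_\theta^2}{\rho_Hn_t}\|\theta_t-\theta^\star\|_{V_t}^2
+2C_r\mathbf 1_{B_t}.
\]
Put $\delta_t=\sE\int D_t(x)\,\mu(\dd x)$. Theorem \ref{thm:est}, the bound
$\det V_t\le(1+C_HT)^d$ and Proposition \ref{prop:explore} yield
\[
\gamma_a\eta\,\delta_{t-1}\le\delta_{t-1}-\delta_t+\frac{K_T}{\rho_Hn_t}.
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:sum}
\gamma_a\eta\sum_{t=m+1}^T\delta_{t-1}
\le2C_r+\frac{K_T}{\rho_H}\sum_{t=m+1}^T\frac1{n_t}.
\end{equation}
Every trial has regret at most $2C_r$. Trial $t$ explores with probability
$\epsilon_t$, and otherwise has regret $D_{t-1}(x_t)$. Since $x_t$ is
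independent of $\cF_{t-1}$, its expected regret is at most
$2C_r\epsilon_t+\delta_{t-1}$. Therefore
$\sE[\Reg_T]\le2C_r(m+n_T)+\sum_{t=m+1}^T\delta_{t-1}$, and \eqref{eq:sum}
proves part (1).

For part (2), take $m=1$ and $T\ge2$. Then
$\sum_{t=2}^T1/n_t\le2\sqrt T/c_0$. Also $K_T\le2Kd\ln(dT)$, because
$\ln(1+C_HT)\le\ln(1+C_H)+\ln T$ and $2\ln(dT)\ge1$. So \eqref{eq:general} gives
\[
\sE[\Reg_T]\le2C_rc_2\sqrt T\ln(dT)+\frac{4C_r}{\gamma_a\eta}
+\frac{4K}{\gamma_a\eta c_0\rho_H}\,d\sqrt T\ln(dT),
\]
and \eqref{eq:main} follows from $\sqrt T\ln(dT)\ge\sqrt2\ln2>4/5$.

For part (3), apply part (2) with $c_0=c_1\ln2$, and note that
$c_0\rho_H\ge20C_H$.
\end{proof}

\section{Proofs of technical results}

\subsection{Proof of Lemma \ref{lem:step}}\label{sec:step}

Fix $x$ and $t$. Write $f=\bar r_{\theta^\star}(x,\cdot)$, $a=\phi_{t-1}(x)$,
$a^+=\phi_t(x)$ and $e=\nabla_a\bar r_{\theta_t}(x,a)-\nabla f(a)$, and consider
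the quadratic function
\[
q(b)=\langle\nabla f(a),b-a\rangle-\frac1{2\eta}\|b-a\|^2 .
\]
Since $\nabla f$ is $L_a$-Lipschitz and $L_a\le1/\eta$, we have
$D_{t-1}(x)-D_t(x)=f(a^+)-f(a)\ge q(a^+)$. By \eqref{eq:stab}, it is thus enough
to show that
\begin{equation}\label{eq:q}
q(a^+)\ge\gamma_a\eta D_{t-1}(x)-\frac\eta2\|e\|^2 .
\end{equation}
If $\cA$ is the whole space, then
$q(a^+)=\frac\eta2\|\nabla f(a)\|^2-\frac\eta2\|e\|^2$, and \eqref{eq:q} is just
\eqref{eq:pl}.

In general, $a^+$ is the projection of
$a+\eta(\nabla f(a)+e)=a^++\eta(\nabla q(a^+)+e)$. Hence
$\langle\nabla q(a^+)+e,b-a^+\rangle\le0$ for all $b\in\cA$. Expanding $q$
around $a^+$ gives
\[
q(b)-q(a^+)\le-\langle e,b-a^+\rangle-\frac1{2\eta}\|b-a^+\|^2\le\frac\eta2\|e\|^2 .
\]
For $a'\in\cA$, the point $b=a+\eta L_a(a'-a)$ lies in $\cA$, and
\[
q(b)=\eta L_a\Big(\langle\nabla f(a),a'-a\rangle-\frac{L_a}2\|a'-a\|^2\Big).
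\]
Taking the supremum over $a'$ and using \eqref{eq:pl} proves \eqref{eq:q}. \qed

\subsection{Proofs of Example \ref{ex:linear} and Remark \ref{rmk:degenerate}(b)}
\label{sec:side}

Neither of these is used in the proof of Theorem \ref{thm:regret}.

\begin{proof}[Proof of Example \ref{ex:linear}]
Assumption (H.\ref{h:model}) holds with $\bar r_\theta(x,a)=\alpha a-\beta a^2$.
Let $\psi=(1,-a)^\top$ and $H=\psi\psi^\top$. Then $\nabla_\theta^2\ell=H$, and
the gradient of $\ell$ at $\theta^\star$ is $\psi$ times a standard normal
variable. This gives (H.\ref{h:loss}). We have $H\preceq2I_2$, and
$\bar H=\left(\begin{smallmatrix}1&-1/2\\-1/2&1/3\end{smallmatrix}\right)$ is
positive definite, which gives (H.\ref{h:explore}). Finally, take
$L_a=\gamma_a=2\beta^\star$ and $L_\theta=\sqrt5$. The expression maximized in
\eqref{eq:pl} equals $f(a')-f(a)$, so \eqref{eq:pl} holds with equality. The
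rest of (H.\ref{h:reward}) follows from $\nabla_a\bar r_\theta=\alpha-2\beta a$
and $a\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:degenerate}(b)]
Let $f$ be as in (H.\ref{h:reward}), with $\cA$ the whole space. For every $a$,
\[
\inf f\le f\Big(a-\frac{\nabla f(a)}{L_a}\Big)
\le f(a)-\frac{\|\nabla f(a)\|^2}{2L_a}
\le f(a)-\frac{\gamma_a}{L_a}\big(\sup f-f(a)\big).
\]
Letting $f(a)$ tend to the finite number $\inf f$ gives $\sup f\le\inf f$.
\end{proof}

\end{document}
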